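# A short proof that primal, dual and primal-dual stability coincide in continuous linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the linear optimization problems with $n$ variables whose constraints depend continuously on an index in a compact Hausdorff space $T$. They can be partitioned by the state (inconsistent, bounded or unbounded) of the primal problem, of the dual problem, or of both. Goberna and Todorov proved that the three partitions have the same stable problems, and that these form an open dense set. We give a short self-contained proof, which reads the result from the signs of two continuous functions of the data. It includes the exact conditions on $|T|$ under which the stable problems are dense in each primal or dual class. One such condition, $|T|\ge n$ for the dual bounded class, is missing from the original statement. The theorem of the same authors on approaching the unstable duality states follows with little extra work.

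**Key words** linear programming – linear semi-infinite programming – stability – duality states

## 1 Introduction

Fix an integer $n\ge1$ and a non-empty compact Hausdorff space $T$, and give $\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n$ the supremum norm. A parameter $\pi=(a,b,c)\in\Pi$ determines the *primal* and the *dual* problems

$$P:\ \text{Min } c'x\quad\text{s.t. } a_t'x\ge b_t,\ t\in T,$$

$$D:\ \text{Max } \sum_{t}\lambda_tb_t\quad\text{s.t. } \sum_{t}\lambda_ta_t=c,\ \lambda\in\mathbb R_+^{(T)}.$$

Here $x\in\mathbb R^n$, and $\mathbb R_+^{(T)}$ consists of the non-negative functions on $T$ with finite support. The optimal values are $v^P(\pi)$ and $v^D(\pi)$.

Each problem is inconsistent (I), bounded (B, meaning that its value is finite) or unbounded (U). This gives the *primal partition* $\{\Pi_I^P,\Pi_B^P,\Pi_U^P\}$ and the *dual partition* $\{\Pi_I^D,\Pi_B^D,\Pi_U^D\}$. The non-empty sets $\Pi_{ij}:=\Pi_i^P\cap\Pi_j^D$ form the *primal-dual partition*. Feasible $x$ and $\lambda$ satisfy $c'x=\sum_t\lambda_ta_t'x\ge\sum_t\lambda_tb_t$, and this weak duality leaves only the states in Table 1.

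| | $\Pi_I^P$ | $\Pi_B^P$ | $\Pi_U^P$ |
|---|---|---|---|
| $\Pi_I^D$ | $\Pi_{II}$ | $\Pi_{BI}$ | $\Pi_{UI}$ |
| $\Pi_B^D$ | $\Pi_{IB}$ | $\Pi_{BB}$ | |
| $\Pi_U^D$ | $\Pi_{IU}$ | | |

Table 1

A parameter is *primal*, *dual* or *primal-dual stable* if it is interior to an element of the corresponding partition.

Stable consistency and inconsistency were characterized in [5] and [6], the interior of $\Pi_{BB}$ in [14], and the interiors of the other duality states in [8]. Distances to ill-posedness are studied in [13] and [3]. Building on this work, Goberna and Todorov [7, Theorems 2 and 3] proved that the three notions of stability agree. Their proof, the only one known to us, uses the earlier descriptions of the six states through moment cones and their closures. It also needs a case-by-case theorem on approaching one state from another [7, Theorem 1]. Later studies of the primal-dual partition and its refinements include [11] and [1].

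Our purpose is to prove the theorem of [7] directly, using only elementary convexity in finite dimensions and Urysohn's lemma. Two continuous functions $p$ and $q$ single out three open sets. The primal and the dual classes are then treated together, and the states $\Pi_{II}$, $\Pi_{BI}$ and $\Pi_{IB}$ never have to be analyzed.

The ingredients have precedents. The max-min margin that defines $p$ and $q$ comes from Goffin [9] and Cheung and Cucker [4]; see also [12]. For finite systems, it is known that the ill-posed instances form the common boundary of the feasible and the infeasible ones [2, Section 2.3]. Lemma 2 below is a form of this fact, and it takes the place of [7, Lemma 1] and [8, Lemma 1]. The convex hull of the vectors $a_t$ and $-c$ is used in [3], and homogenization detects stable infeasibility in [10]. Three perturbations are taken from [7]: adding a multiple of a separating vector, raising $b$, and moving $c$ with $a$ so as to keep a dual feasible solution. What is offered here is the short route from these ingredients to the whole theorem.

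Section 2 introduces $p$ and $q$. Section 3 proves the main theorem. Section 4, on which that proof does not depend, recovers Theorem 1 and Propositions 1–3 of [7].

## 2 Preliminaries

We write $\operatorname{int}$, $\operatorname{cl}$, $\operatorname{conv}$ and $\operatorname{cone}$ for the interior, the closure, the convex hull and the convex conical hull. The zero vector of $\mathbb R^m$ is $0_m$, its canonical basis is $e_1,\dots,e_m$, and $\|\cdot\|$ is the Euclidean norm. The *margin* of a non-empty compact set $X\subset\mathbb R^m$ is

$$\rho(X):=\max_{\|z\|=1}\ \min_{x\in X}\ x'z .$$

The first lemma is the classical theorem of the alternative.

**Lemma 1** *The following statements hold:*

*(i) $\rho(X)\le0$ if and only if $0_m\in\operatorname{conv}X$.*

*(ii) $\rho(X)<0$ if and only if $\operatorname{cone}X=\mathbb R^m$. This requires $|X|\ge m+1$.*

*Proof* (i) If the compact set $\operatorname{conv}X$ misses $0_m$, its point $z$ of least norm satisfies $x'z\ge\|z\|^2>0$ on $X$. The converse is clear.

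(ii) By separation, a convex cone differs from $\mathbb R^m$ exactly when it lies in a half-space $\{x: x'z\ge0\}$ with $z\ne0_m$. Any $m$ vectors lie in such a half-space. ∎

For a non-empty compact Hausdorff space $S$ and $f\in\mathcal C(S)^m$, put $\rho(f):=\rho(f(S))$ and $\|f\|:=\max_{s}\|f(s)\|$. Clearly $|\rho(f)-\rho(g)|\le\|f-g\|$.

**Lemma 2** *Let $f\in\mathcal C(S)^m$.*

*(i) If $\rho(f)\ge0$, then $f$ is a limit of functions with positive margin.*

*(ii) If $\rho(f)\le0$ and $|S|\ge m+1$, then $f$ is a limit of functions with negative margin.*

*In both cases the approximating functions can be chosen to agree with $f$ at one prescribed point where $f$ does not vanish.*

*Proof* (i) If the unit vector $z$ attains $\rho(f)$, then $\rho(f+\varepsilon z)\ge\varepsilon$ for all $\varepsilon>0$.

(ii) Take distinct $s_0,\dots,s_m\in S$. Urysohn's lemma gives $h\in\mathcal C(S)^m$ with $h(s_0)=0_m$ and $h(s_i)=e_i$ for $i\ge1$. The differences $(f+\varepsilon h)(s_i)-(f+\varepsilon h)(s_0)$ are the columns of a matrix $A+\varepsilon I$, which is invertible for all small $\varepsilon>0$. Hence $C:=\operatorname{conv}(f+\varepsilon h)(S)$ has interior points, and by convexity they are dense in $C$.

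Since $0_m\in\operatorname{conv}f(S)$, the set $C$ contains a point of norm at most $\varepsilon\|h\|$. So it has an interior point $w$ with $\|w\|\le\varepsilon(\|h\|+1)$. The function $g:=f+\varepsilon h-w$ satisfies $0_m\in\operatorname{int}\operatorname{conv}g(S)$, whence $\rho(g)<0$, and $g\to f$ as $\varepsilon\to0$.

For the last assertion, let $g^r\to f$, $v:=f(s)\ne0_m$ and $v_r:=g^r(s)$. The matrices $L_r:=I+(v-v_r)v_r'/\|v_r\|^2$, defined for large $r$, tend to $I$ and send $v_r$ to $v$. By Lemma 1, invertible linear maps preserve the sign of the margin. So we may replace $g^r$ by $L_rg^r$. ∎

We now associate two margins with $\pi=(a,b,c)$:

$$p(\pi):=\rho\big(\{(a_t,-b_t):t\in T\}\cup\{(0_n,1)\}\big),\qquad q(\pi):=\rho\big(\{a_t:t\in T\}\cup\{-c\}\big).$$

Both are continuous on $\Pi$. Note that $p$ does not depend on $c$, and $q$ does not depend on $b$. Apply Lemma 2 on the space $S$ obtained by adding an isolated point to $T$. In the case of $p$, keep the value $(0_n,1)$ at that point fixed. This gives

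$$\{p\ge0\}\subset\operatorname{cl}\{p>0\},\qquad \{q\ge0\}\subset\operatorname{cl}\{q>0\},\tag{1}$$

$$\{p\le0\}\subset\operatorname{cl}\{p<0\}\ \text{ if }|T|\ge n+1,\qquad \{q\le0\}\subset\operatorname{cl}\{q<0\}\ \text{ if }|T|\ge n.\tag{2}$$

**Lemma 3** *The following statements hold:*

*(i) $p(\pi)>0$ if and only if some $x$ satisfies $a_t'x>b_t$ for all $t\in T$ (the Slater condition).*

*(ii) If $q(\pi)<0$, then $D$ is consistent.*

*(iii) If $q(\pi)>0$, then $\pi\in\Pi_{UI}$.*

*(iv) If $p(\pi)<0$, then $\pi\in\Pi_{IU}$.*

*Proof* (i) By compactness, $p(\pi)>0$ means that some $(x,s)$ has $s>0$ and $a_t'x>sb_t$ for all $t$. Divide by $s$.

(ii) By Lemma 1(ii), $c=\sum_t\lambda_ta_t-\mu c$ with $\lambda\in\mathbb R_+^{(T)}$ and $\mu\ge0$. Then $\lambda/(1+\mu)$ is feasible.

(iii) Some $z$ has $\min_ta_t'z>0$ and $c'z<0$. As $b$ is bounded, $rz$ is feasible for large $r$. Hence $P$ is unbounded.

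(iv) For every $\gamma\in\mathbb R$, Lemma 1(ii) gives $(c,-\gamma)=\sum_t\lambda_t(a_t,-b_t)+\mu(0_n,1)$ with $\lambda\in\mathbb R_+^{(T)}$ and $\mu\ge0$. This $\lambda$ is feasible and has value $\gamma+\mu\ge\gamma$. Hence $D$ is unbounded. ∎

## 3 The primal and the dual partitions

Define the open sets

$$G_{IU}:=\{p<0\},\qquad G_{BB}:=\{p>0,\ q<0\},\qquad G_{UI}:=\{q>0\},$$

and let $G$ be their union. By Lemma 3 and Table 1,

$$G_{IU}\subset\Pi_{IU}=\Pi_U^D\subset\Pi_I^P,\qquad G_{BB}\subset\Pi_{BB}=\Pi_B^P\cap\Pi_B^D,\qquad G_{UI}\subset\Pi_{UI}=\Pi_U^P\subset\Pi_I^D.\tag{3}$$

**Theorem 1** *The following statements hold:*

*(i) $\operatorname{int}\Pi_I^P=\operatorname{int}\Pi_U^D=\operatorname{int}\Pi_{IU}=G_{IU}$. For each of these three classes, the interior is dense in the class if and only if $|T|\ge n+1$.*

*(ii) $\operatorname{int}\Pi_B^P=\operatorname{int}\Pi_B^D=\operatorname{int}\Pi_{BB}=G_{BB}$. For each of these three classes, the interior is dense in the class if and only if $|T|\ge n$.*

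*(iii) $\operatorname{int}\Pi_U^P=\operatorname{int}\Pi_I^D=\operatorname{int}\Pi_{UI}=G_{UI}$. Each of these three classes has its interior as a dense subset.*

*For every $T$, the set $G$ is open and dense in $\Pi$. It is at once the set of primal stable, of dual stable and of primal-dual stable parameters.*

*Proof* By (3), in each item it suffices to show that the interiors lie in the stated open set, and then to decide when this set is dense.

(i) If $p(\pi)\ge0$, then by (1) and Lemma 3(i), $\pi$ is a limit of parameters with consistent primal problem. Hence $\operatorname{int}\Pi_I^P\subset G_{IU}$.

If $|T|\ge n+1$, Lemma 3(i) and (2) give $\Pi_I^P\subset\{p\le0\}\subset\operatorname{cl}G_{IU}$. If $|T|\le n$, then $G_{IU}=\emptyset$ by Lemma 1(ii), whereas $(0_n,1,0_n)\in\Pi_{IU}$.

(ii) Let $\pi$ be interior to $\Pi_B^P$ or to $\Pi_B^D$. Both classes miss $G_{UI}$, so $q(\pi)<0$ by (1). In particular, $D$ is consistent. Suppose that $p(\pi)\le0$. By Lemma 1(i), some non-zero $\lambda\in\mathbb R_+^{(T)}$ satisfies

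$$\sum_t\lambda_ta_t=0_n,\qquad\sum_t\lambda_tb_t\ge0 .$$

Adding multiples of $\lambda$ to a feasible solution of $D$ shows that $(a,b+\varepsilon,c)\in\Pi_{IU}$ for every $\varepsilon>0$. This contradicts the choice of $\pi$. Hence $\pi\in G_{BB}$.

Let $|T|\ge n$ and $Z:=\{p>0,\ q\le0\}$. Since $\{p>0\}$ is open, (2) gives $Z\subset\operatorname{cl}G_{BB}$. It is therefore enough to approach every $\pi\in\Pi_B^P\cup\Pi_B^D$ from $Z$. By (3), such a $\pi$ has $p(\pi)\ge0\ge q(\pi)$.

If $P$ is bounded, then $(a,b-\varepsilon,c)\in Z$ for every $\varepsilon>0$, by Lemma 3(i). If $D$ is bounded, take a feasible $\lambda$. Use (1) to choose $(a^r,b^r)\to(a,b)$ with $p>0$, and put $c^r:=\sum_t\lambda_ta_t^r$. Then $(a^r,b^r,c^r)\to\pi$. These parameters have consistent duals, so they belong to $Z$ by Lemma 3(iii).

If $|T|<n$, then $G_{BB}=\emptyset$ by Lemma 1(ii), whereas $(0_n,0,0_n)\in\Pi_{BB}$.

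(iii) If $q(\pi)\le0$, Lemma 1(i) gives $\lambda\in\mathbb R_+^{(T)}$ and $\mu\ge0$, not both zero, with $\sum_t\lambda_ta_t=\mu c$. For every $\varepsilon>0$,

$$\sum_t\lambda_t(a_t+\varepsilon c)=\Big(\mu+\varepsilon\sum_t\lambda_t\Big)c ,$$

and the coefficient of $c$ is positive. So $(a+\varepsilon c,b,c)$ has a consistent dual. Hence $\operatorname{int}\Pi_I^D\subset G_{UI}$. Lemma 3(ii) and (1) give $\Pi_I^D\subset\{q\ge0\}\subset\operatorname{cl}G_{UI}$.

Finally, the open sets $\{p\ne0\}$ and $\{q\ne0\}$ are dense by (1). Their intersection is therefore dense, and it lies in $G$. The states $\Pi_{II}$, $\Pi_{BI}$ and $\Pi_{IB}$ miss $G$, so their interiors are empty. By (i)–(iii), the interiors of the elements of each partition have union $G$. ∎

*Remark* Theorem 1 contains Theorems 2 and 3 of [7], with one necessary correction. In [7, Theorem 3(ii)], the density of $\operatorname{int}\Pi_B^D$ in $\Pi_B^D$ is stated without the hypothesis $|T|\ge n$. If $|T|<n$, an arbitrarily small change moves $c$ out of the span of the vectors $a_t$. The non-empty set $\Pi_B^D$ then has empty interior.

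## 4 The primal-dual partition

The approximation theorem [7, Theorem 1] is now a consequence of the main result, apart from two of its eight inclusions.

**Theorem 2** *$\Pi_{BI}\cup\Pi_{IB}\subset\operatorname{cl}G_j$ for each $j\in\{BB,UI,IU\}$. Also $\Pi_{II}\subset\operatorname{cl}G_{UI}$ and, when $|T|\ge n+1$, $\Pi_{II}\subset\operatorname{cl}G_{IU}$.*

*Proof* The claims about $\Pi_{II}$ are contained in Theorem 1. If $T$ is finite, then $\Pi_{BI}=\Pi_{IB}=\emptyset$ by the duality theorem of linear programming. So let $T$ be infinite. By Theorem 1, (1) and (2), it remains to prove that $p\le0$ on $\Pi_{BI}$ and $q\ge0$ on $\Pi_{IB}$. For $\gamma\in\mathbb R$, put

$$X_\gamma:=\{(a_t,-b_t):t\in T\}\cup\{(0_n,1),\,(-c,\gamma)\}.$$

Let $\pi\in\Pi_{BI}$ and $\gamma:=v^P(\pi)$. No feasible $x$ has $c'x<\gamma$, so $\rho(X_\gamma)\le0$. Thus $0_{n+1}$ is a convex combination of points of $X_\gamma$. The weight of $(-c,\gamma)$ is zero, since otherwise $D$ would be consistent. Hence $p(\pi)\le0$.

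Let $\pi\in\Pi_{IB}$ and $\gamma>v^D(\pi)$, and suppose that $q(\pi)<0$. No non-zero $(x,s)$ has a non-negative product with every point of $X_\gamma$. Indeed, $s>0$ would make $P$ consistent, $s=0$ would give $q(\pi)\ge0$, and $s<0$ is excluded by $(0_n,1)$. By Lemma 1(ii),

$$(c,-\gamma)=\sum_t\lambda_t(a_t,-b_t)+\mu(0_n,1)+\nu(-c,\gamma)$$

with $\lambda\in\mathbb R_+^{(T)}$ and $\mu,\nu\ge0$. Then $\lambda/(1+\nu)$ is feasible for $D$ with value at least $\gamma$, a contradiction. ∎

**Proposition 1** *No element of any of the three partitions is open or closed.*

*Proof* Each element is invariant under multiplication by positive scalars, so its closure contains $\theta:=(0_n,0,0_n)$. Only $\Pi_{BB}$, $\Pi_B^P$ and $\Pi_B^D$ contain $\theta$. These are not closed either, because $(e_1/r,1,e_1)\in\Pi_{BB}$ tends to $(0_n,1,e_1)\in\Pi_{II}$.

By Theorem 1, an open element would be contained in $G$. This rules out $\Pi_{II}$, $\Pi_{BI}$ and $\Pi_{IB}$. Every other element contains $\theta$, $(0_n,0,e_1)\in\Pi_{UI}$ or $(0_n,1,0_n)\in\Pi_{IU}$. These three parameters have $q=0\le p$, so they lie outside $G$. ∎
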